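\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}{Claim}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\eps}{\epsilon}
\newcommand{\aone}{\alpha^{(1)}}
\newcommand{\atwo}{\alpha^{(2)}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Lip}{Lip}

\begin{document}

\title{Phase Transitions in Poisson Threshold Network GARCH Models\\ at Asymmetry of Order $r^{-1/2}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

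\begin{abstract}
This paper studies when the Poisson threshold network GARCH model stays stable as its network grows. Let $r$ be the threshold and $\Delta$ the upper-regime coefficient minus the lower-regime one. Suppose that the network coefficient is at least $\eps$ and that the coefficients of each regime sum to at most $1-\eps$. If $|\Delta|\sqrt r$ is small in terms of $\eps$, the model has a unique and exponentially weakly dependent solution on every network. If it is large in terms of $\eps$, uniqueness fails on regular trees of large degree, for an open interval of intercepts. Positive asymmetry then produces two stationary phases, and negative asymmetry produces spontaneous oscillations with a long period. On sufficiently strong expanders both phenomena last for a time exponential in the number of nodes. In the negative case the unique stationary solution on such expanders is not weakly dependent.
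\end{abstract}

{\small\noindent\textbf{Keywords}: High-dimensional count time series, threshold GARCH, network structure, weak dependence, phase transition.

\noindent\textbf{MSC 2020 Subject Classification}: Primary 62M10, 60K35; Secondary 60G60, 60J05.}

\section{Introduction}

Counts of infections, accidents or transactions are often recorded at many connected sites at once. For one site, a standard model is the Poisson autoregression, or integer-valued GARCH model \citep{ferland,fokianos}. A threshold lets large and small counts affect the future differently. \citet{douc} and \citet{wang} showed that a single threshold series can be stable without being a contraction. For many sites, network autoregressions keep the number of parameters fixed while the dimension $N$ grows \citep{zhu,af24}. \citet{panA} joined the two ideas in the Poisson threshold network GARCH model (PTNGARCH).

Such a model is meant for large $N$, so one needs stability that is uniform in $N$. The available results rest on contraction. \citet{panA} prove stationarity for fixed $N$ under a Lipschitz condition, which requires the difference $\Delta$ between the regime coefficients to be $O(1/r)$ at threshold $r$. Their inference for large $N$ then \emph{assumes} weak dependence of the counts, in order to apply the limit theorems of \citet{panB}. \citet{af23} prove stationarity for increasing $N$ under contraction, and point to a related threshold model as a case that their argument does not reach. The mean-field approximation of \citet{khabou} for Poisson autoregressions on block models is uniform in time under conditions of contraction type. The univariate theory suggests that contraction might be only a device of proof.

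We show that the network model has real phase transitions, and we find the order of the asymmetry at which they appear. Throughout, the network coefficient is at least $\eps>0$ and the coefficients of each regime sum to at most $1-\eps$. The contributions are the following.
\begin{enumerate}
\item If $|\Delta|\sqrt r\le\eps\sqrt{2\pi}$, then for every intercept and every network the solution is unique and exponentially weakly dependent (Theorem \ref{t:stable}). The factor $\sqrt{2\pi}$ cannot be increased (Theorem \ref{t:scale}(c)).
\item If $\Delta\sqrt r\ge 900\eps^{-5/2}$, then for an open interval of intercepts there are two stationary solutions on regular trees of large degree. On strong enough expanders the initial state is remembered for a time exponential in $N$. For any $\Delta\ge0$, a scalar equation separates coexistence from asymptotic agreement of all solutions at large degree, for all but countably many intercepts (Theorems \ref{t:criterion} and \ref{t:scale}).
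\item For every large integer $q$, if $\Delta\sqrt r\le-C(\eps,q)$, then for an open interval of intercepts the same kinds of network sustain oscillations of period $q$, although the model has no seasonal term. On the expanders, the unique stationary solution violates the cross-sectional law of large numbers and is not weakly dependent (Theorem \ref{t:season}).
\end{enumerate}
The critical asymmetry is therefore of order $r^{-1/2}$ for both signs. To our knowledge, no phase transition has previously been established for this model.

The mechanisms have relatives in other fields. Oscillation and metastability occur in mean-field neuronal systems \citep{brunel,ditlevsen,locherbach}, and our periodic orbit is of the type studied by \citet{nagumo}. Noisy majority dynamics can be non-ergodic on trees and other nonamenable graphs \citep{bramson,degaspari}. In those majority models the sites have two symmetric states. Here the intensities are unbounded, there is no symmetry between phases, and the intercept at which phases coexist has to be located. We locate it by a sharp-threshold argument in the spirit of \citet{margulis} and \citet{talagrand}.

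Section \ref{s:model} describes the model and proves stability. Sections \ref{s:pos} and \ref{s:neg} treat positive and negative asymmetry. Section \ref{s:num} gives two numerical examples, and Section \ref{s:con} concludes. The proofs are in the appendix.

\section{Model setting and stationarity over time}\label{s:model}

A network is a finite or countable undirected graph without loops, with adjacency matrix $(a_{ij})$ and degrees $1\le d_i<\infty$. Put $w_{ij}=a_{ij}/d_i$ and $W=(w_{ij})$. Let $\Pi_{it}$ be independent Poisson processes of unit rate. The PTNGARCH model is
\begin{equation}\label{model}
\begin{aligned}
y_{it}&=\Pi_{it}(\lambda_{it}),\qquad
\lambda_{i,t+1}=\omega+\psi(y_{it})+\xi\sum_jw_{ij}y_{jt}+\beta\lambda_{it},\\
\psi(y)&=\big(\aone1_{\{y\ge r\}}+\atwo1_{\{y<r\}}\big)y,
\end{aligned}
\end{equation}
where $\omega>0$, the other coefficients are nonnegative and $r$ is a positive integer. Write $Y_t=(y_{it})_i$ and $\Lambda_t=(\lambda_{it})_i$, and let $\cH_t$ be the information up to time $t$. Set
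\[
\Delta=\aone-\atwo,\qquad \bar\alpha=\max\{\aone,\atwo\},\qquad \rho=\bar\alpha+\xi+\beta .
\]
The following assumption is in force throughout.

\begin{assumption}\label{ass}
For some $\eps\in(0,1/2]$, we have $\xi\ge\eps$ and $\rho\le1-\eps$.
\end{assumption}

The intensities form a Markov chain. A \emph{solution} is a version of this chain indexed by $t\in\mathbb Z$, together with its counts, such that $\sup_{i,t}\E\lambda_{it}^2<\infty$. Solutions with the same law are identified.

For fixed $N$ the threshold causes no difficulty. We record this as a baseline; the coupling is of the kind used by \citet{douc} and \citet{dn}.

\begin{theorem}\label{t:finite}
On every finite network, model \eqref{model} has exactly one stationary solution. Any two copies driven by the same Poisson processes have equal counts from some time on, almost surely.
\end{theorem}

Following \citet{dl} and \citet{panB}, an array is \emph{$\eta$-weakly dependent} if
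\[
|\Cov(f(y_I),g(y_{I'}))|\le\big(|I|\,\|g\|_\infty\Lip f+|I'|\,\|f\|_\infty\Lip g\big)\,\eta(k)
\]
for all finite sets $I,I'$ of pairs $(i,t)$ at distance at least $k$ and all bounded $\ell^1$-Lipschitz functions $f,g$. The sequence $\eta(k)$ must tend to zero and must not depend on $N$. Define
\begin{equation}\label{rhostar}
\rho_*=\rho+\frac{\big(|\aone r-\atwo(r-1)|-\bar\alpha\big)_+}{\sqrt{2\pi(r-1)}}
\ \le\ \rho+|\Delta|\sqrt{\frac{r-1}{2\pi}},
\end{equation}
with $\rho_*=\rho$ when $r=1$.

\begin{theorem}\label{t:stable}
Suppose that $\rho_*<1$, as is the case if $|\Delta|\sqrt r\le\eps\sqrt{2\pi}$. Then on every network there is exactly one solution, and it is stationary. It is $\eta$-weakly dependent for the maximum of graph distance and time lag, with $\eta(k)=2\omega\eps^{-1}\rho_*^{\lfloor(k-1)/2\rfloor}$.
\end{theorem}

\begin{remark}
The condition of \citet{panA} is obtained by deleting the denominator in \eqref{rhostar}, so $\rho_*<1$ is weaker. Their Assumption 3.3, that $w_{ij}\le C|i-j|^{-b}$ with $b>2$, forces a bounded bandwidth. Indeed, if the farthest neighbour of $i$ has $|i-j|=R$, then $(2R)^{-1}\le d_i^{-1}\le CR^{-b}$. On those networks Theorem \ref{t:stable} therefore proves their weak dependence Assumption 3.2(b) whenever $\rho_*<1$.
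\end{remark}

Our phase transitions occur on well-connected networks. On a finite network put
\[
\mu_i=d_i\Big/\sum_jd_j,\qquad \av v=\sum_i\mu_iv_i,\qquad \bar y_t=\av{Y_t}.
\]
The matrix $W$ is self-adjoint in $L^2(\mu)$. We call the network a \emph{$\sigma$-expander} if $\max d_i\le2\min d_i$ and all eigenvalues of $W$, apart from one eigenvalue $1$, lie in $[-\sigma,\sigma]$, where $\sigma<1$. Then $\mu_i\le2/N$.

For fixed $d\ge3$, all nontrivial adjacency eigenvalues of a random $d$-regular graph have modulus at most $2\sqrt{d-1}+1$ with probability tending to one \citep{friedman}. These graphs are thus $\sigma$-expanders of bounded degree once $d\ge9/\sigma^2$.

\section{Phase coexistence with $\Delta\ge0$ and $N\to\infty$}\label{s:pos}

An \emph{isolated node with input $h\ge0$} is the univariate process
\[
y_t=\Pi_t(\lambda_t),\qquad \lambda_{t+1}=h+\psi(y_t)+\beta\lambda_t .
\]
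Let $m(h)$ be its stationary mean, and put $G(h)=h-\xi m(h)$. If all nodes of a network received the input $h$, consistency would require $G(h)=\omega$. Taking expectations in the recursion gives, for $\Delta\ge0$,
\begin{equation}\label{Gformula}
(1-\aone-\beta)\,G(h)=(1-\rho)h+\xi\Delta\,\E_h\big[y_t1_{\{y_t<r\}}\big],
\end{equation}
where $\E_h$ is the stationary expectation. The function $G$ is continuous, vanishes at $0$, is positive elsewhere and tends to infinity.

\begin{theorem}\label{t:criterion}
Let $\Delta\ge0$ and $\gamma>0$.
\begin{itemize}
\item[(a)] Suppose that $G(h)=\omega$ has exactly one root $h^*$. Then, as $d\to\infty$,
\[
\sup\Pp\Big(\Big|\sum_jw_{ij}y_{jt}-m(h^*)\Big|>\gamma\Big)\to0,
\]
where the supremum is over all networks with degrees at least $d$, all solutions, and all $i,t$.
\item[(b)] Suppose that
\begin{equation}\label{hump}
G(h_1)>\omega>G(h_2)\quad\text{for some }0<h_1<h_2,
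\end{equation}
so that $m(h_1)<m(h_2)$. There are $\sigma,c,C,\ell>0$, depending on the parameters and on $h_1,h_2,\gamma$, such that on every $\sigma$-expander and for all $T\ge1$,
\begin{align*}
\Pp\big(\bar y_t\le m(h_1)+\gamma\text{ for }0\le t\le T\mid\Lambda_0\equiv0\big)&\ge1-CTe^{-cN},\\
\Pp\big(\bar y_t\ge m(h_2)-\gamma\text{ for }0\le t\le T\mid\Lambda_0\equiv\ell\big)&\ge1-CTe^{-cN}.
\end{align*}
On every regular tree of degree at least $9/\sigma^2$, one stationary solution has $\E y_{it}\le m(h_1)+\gamma$ and another has $\E y_{it}\ge m(h_2)-\gamma$.
\end{itemize}
\end{theorem}

One of the two cases applies unless $\omega$ is a local extreme value of $G$, and a function has at most countably many such values. It remains to decide when $G$ fails to be monotone.

\begin{theorem}\label{t:scale}
Let $\Delta>0$. Condition \eqref{hump} holds for a nonempty open interval of intercepts in each of the following cases.
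\begin{itemize}
\item[(a)] $\Delta\sqrt r\ge900\,\eps^{-5/2}$. In this case one can take $m(h_2)-m(h_1)\ge\Delta r/4$.
\item[(b)] $r\ge2$, and $\xi$ is sufficiently close to $1-\aone-\beta$, the other coefficients being fixed.
\item[(c)] Suitable coefficients and thresholds with $\rho+c\,\Delta\sqrt r<1$, for any prescribed $0<c<(2\pi)^{-1/2}$. They can be chosen with $1-\rho\le\xi$.
\end{itemize}
\end{theorem}

Part (a) matches the order in Theorem \ref{t:stable}. Part (c) shows that no smaller constant can replace $(2\pi)^{-1/2}$ in the sufficient condition $\rho+|\Delta|\sqrt{r/(2\pi)}<1$. By part (b), large counts are not needed: near the unit root, any positive asymmetry at any threshold $r\ge2$ can produce coexistence.

\section{Spontaneous seasonality with $\Delta<0$ and $N\to\infty$}\label{s:neg}

With negative asymmetry, a count that reaches the threshold lowers the next intensity. The network can synchronize these drops.

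\begin{theorem}\label{t:season}
There is $q_0=q_0(\eps)$ such that, for each integer $q\ge q_0$, there are constants $c,C,\sigma>0$ depending only on $\eps$ and $q$ with the following property. If $\Delta\sqrt r\le-C$, then for every $\omega$ in an open interval of length at least $c|\Delta|r$:
\begin{itemize}
\item[(a)] There is $\ell>0$ such that, on every $\sigma$-expander, the process started from $\Lambda_1\equiv\ell$ satisfies
\[
\bar y_t>r\ \text{ if }q\mid t,\qquad \bar y_t<r\ \text{ if }q\nmid t,\qquad \bar y_t\le r-|\Delta|r/4\ \text{ if }q\mid t-1,
\]
for all $1\le t\le T$, with probability at least $1-(T+q)\exp(-c\Delta^2rN)$.
\item[(b)] On every regular tree of degree at least $9/\sigma^2$ there is a solution, $q$-periodic in law, with $\E y_{it}>r$ exactly when $q\mid t$. Its time shifts give $q$ distinct solutions.
\item[(c)] On every $\sigma$-expander, the unique stationary solution satisfies
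\[
\E\,|\bar y_t-\E\bar y_t|\ge c|\Delta|r .
\]
\end{itemize}
\end{theorem}

\begin{remark}
Part (c) involves no choice of initial state, and the parameters stay fixed as $N$ grows. Consider a sequence of $\sigma$-expanders with $N\to\infty$, with the nodes numbered in any way. Weak dependence in the distance $|i-j|$ would give $|\Cov(y_{it}\wedge K,y_{jt}\wedge K)|\le2K\eta(|i-j|)$ for each $K$. Since $\mu_i\le2/N$ and second moments are bounded, it would follow that $\E|\bar y_t-\E\bar y_t|\to0$. So weak dependence fails, at every rate. The same argument applies to graph distance if the degrees are bounded.
\end{remark}

\section{Numerical examples}\label{s:num}

Both examples can be checked by hand.

\begin{example}[Stability without contraction]
The simulations of \citet{panA} use $(\aone,\atwo,\xi,\beta,r)=(0.7,0.6,0.1,0.1,5)$. Their contraction constant equals $1.3$, so their stationarity theorem does not cover this design. Here $\rho_*=0.9+0.4/\sqrt{8\pi}<0.98$. By Theorem \ref{t:stable}, the design is stable and weakly dependent on every network.
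\end{example}

\begin{example}[Coexistence with small counts]
Take $(\aone,\atwo,\xi,\beta,r)=(0.4,0,0.59,0,2)$. By \eqref{Gformula},
\[
0.6\,G(h)=0.01h+0.236\,\E_h[\lambda_te^{-\lambda_t}].
\]
We have $\lambda_t\ge h$ and $\E_h\lambda_t\le h/0.6$, and the slope of $xe^{-x}$ is at least $-e^{-2}$. Hence $\E_1[\lambda_te^{-\lambda_t}]\ge e^{-1}-\frac23e^{-2}>0.277$ and $\E_4[\lambda_te^{-\lambda_t}]\le4e^{-4}<0.074$. This gives $G(1)>0.125$ and $G(4)<0.096$. With $\omega=0.11$, a regular tree of large degree carries one stationary solution with mean below $1.7$ and another with mean above $6.6$.
\end{example}

\section{Conclusion}\label{s:con}

Under Assumption \ref{ass} the PTNGARCH model is ergodic on each finite network, but this does not make it stable uniformly in the dimension. Uniform stability over all networks and intercepts holds for small $|\Delta|\sqrt r$ and fails for large $|\Delta|\sqrt r$. Weak dependence is a consequence of the model in the first range and can be false in the second.

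Several questions remain. We prove instability only on strong expanders and on trees of large degree, not on banded or planar networks, so the inference theorems of \citet{panA} are not contradicted. Theorem \ref{t:criterion}(a) gives asymptotic agreement of solutions rather than uniqueness. Theorem \ref{t:season}(c) does not show that the stationary solution has period $q$. Finally, the constants in Theorems \ref{t:scale}(a) and \ref{t:season} are large, and we have not tried to optimize them.

\appendix
\section{Proofs of theoretical results}

Operations on vectors are componentwise, and $\mu\{\cdot\}$ denotes the mass of a set of nodes. We call $h_{it}=\omega+\xi(WY_t)_i$ the input of node $i$. We use three elementary facts.

First, if $\Delta\ge0$ then $\psi$ is nondecreasing. For fixed Poisson processes, the counts of a node are then nondecreasing in its initial intensity and its inputs.

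Second, if the intensities converge coordinatewise, then so do the counts almost surely, because no Poisson point lies at the limit. The chain is therefore Feller for the product topology, jointly in $\omega$.

Third, $\av{Wv}=\av v$. On a $\sigma$-expander, splitting $v$ into its truncation at $\pm K$ and the remainder gives
\begin{equation}\label{expander}
\av{|Wv-\av v|}\le\sigma K+2\av{(|v|-K)_+}.
\end{equation}

Lemma \ref{l:mom} and the proof of Theorem \ref{t:finite} do not use $\xi>0$. They also apply to an isolated node, with $\omega=h$, $\xi=0$ and $\mu_1=1$.

\begin{lemma}\label{l:mom}
\begin{itemize}
\item[(a)] Every solution has $\E\lambda_{it}\le\omega/\eps$, and its second moments are bounded in terms of $\omega$ and $\eps$. The process started from $\Lambda_0\le K$ has second moments bounded in terms of $\omega,\eps,K$.
\item[(b)] On a finite network let $0<n\le1/\max\mu_i$, $K\ge\omega/\eps^2$ and $\Lambda_0\le K$. Put $\zeta=e^{-K\eps^2/4}$, $U_t=\av{(\Lambda_t-K)_+}$ and $V_t=\av{(Y_t-(1+\eps)K)_+}$. Then, for all $t\ge0$,
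\[
\E e^{\eps nU_t}\le e^{n\zeta/\eps^2},\qquad \E e^{\eps nV_t/2}\le e^{2n\zeta/\eps^2}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) We have $\sup_i\E\lambda_{i,t+1}\le\omega+\rho\sup_i\E\lambda_{it}$. Since $\|y_{it}\|_2\le\|\lambda_{it}\|_2+(\E\lambda_{it})^{1/2}$, also
\[
\sup_i\|\lambda_{i,t+1}\|_2\le\omega+\rho\sup_i\|\lambda_{it}\|_2+\sup_i(\E\lambda_{it})^{1/2}.
\]
Iterating these bounds gives (a).

(b) Since $\omega+(1+\eps)\rho K\le K$, the recursion gives $U_{t+1}\le(\bar\alpha+\xi)V_t+\beta U_t$. Given $\cH_{t-1}$, the variable $(y_{it}-(1+\eps)K)_+$ is at most $(\Pi_{it}(K)-(1+\eps)K)_+$ plus an independent Poisson variable of mean $(\lambda_{it}-K)_+$. Use $e^\eps-1\le\eps(1+\eps)-\eps^2/4$, independence across nodes, and Jensen's inequality for the powers $n\mu_i\le1$. This yields
\begin{equation}\label{Vbound}
\E[e^{\eps nV_t}\mid\cH_{t-1}]\le\exp\{n\zeta+\eps(1+\eps)nU_t\}.
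\end{equation}
As $(1+\eps)\rho\le1-\eps^2$, two more applications of Jensen's inequality give
\[
\E e^{\eps nU_{t+1}}\le e^{n\zeta}\big(\E e^{\eps nU_t}\big)^{1-\eps^2}.
\]
The first bound follows by induction from $U_0=0$. The second follows from the first and the square root of \eqref{Vbound}.
\end{proof}

\begin{lemma}\label{l:tree}
Let $(I_t)$ be a $q$-periodic sequence of closed intervals. Suppose that the process started from a constant state at time $t_0$ satisfies $\Pp(\bar y_t\notin I_t)\to0$ for each $t\ge t_0$, along every sequence of $\sigma$-expanders with $N\to\infty$. Then the regular tree of degree $d\ge9/\sigma^2$ has a solution that is $q$-periodic in law and satisfies $\E y_{it}\in I_t$ for all $i,t$.
\end{lemma}

\begin{proof}
A random $d$-regular graph has $O_p(1)$ cycles of each fixed length \citep{bollobas}. With Friedman's theorem, this gives $d$-regular $\sigma$-expanders in which, for each fixed radius, all but $o(N)$ balls are trees.

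Start the process on the tree from the same constant state, and let $a_t$ be the common mean of the counts at time $t$. A count at time $t$ depends only on the ball of radius $t-t_0$. By Lemma \ref{l:mom}(a), $\E\bar y_t\to a_t$ along the expanders, and $a_t\in I_t$.

On the tree, average the laws of $\Lambda_{t_0+kq}$ over $0\le k<n$. These averages are tight. By the Feller property, any limit point is invariant for the $q$-step kernel, and so defines a $q$-periodic process on $\mathbb Z$. Bounded second moments pass to the limit and make the means converge.
\end{proof}

\subsection{Proof of Theorem \ref{t:finite}}

Existence follows by the same averaging with $q=1$. Drive two copies by the same Poisson processes and put $D_t=\|\Lambda_t-\Lambda_t'\|_1$. Given $\cH_{t-1}$, the counts agree at time $t$ with probability $e^{-D_t}$, and in that case $D_{t+1}=\beta D_t$. Hence
\begin{equation}\label{agree}
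\Pp(Y_k=Y_k'\text{ for all }k\ge t\mid\cH_{t-1})=e^{-D_t/(1-\beta)}\ge e^{-D_t/\eps}.
\end{equation}
Condition on the initial states. By Fatou's lemma, $\liminf D_t<\infty$ almost surely. L\'evy's zero--one law now shows that the counts eventually agree. Thus $D_t\to0$, which proves uniqueness. \qed

\medskip
We note three consequences. For an isolated node, $\E y_t\to m(h)$ from every fixed initial intensity, and truncated means converge as well. Uniqueness, the Feller property and Lemma \ref{l:mom}(a) show that $m$ is continuous. Finally, there is at most one last time of disagreement, so \eqref{agree} implies
\begin{equation}\label{last}
\sum_{t\ge1}\Pp(Y_t\ne Y_t',\ D_{t+1}\le K)\le e^{K/\eps}\qquad(K>0).
\end{equation}

\subsection{Proof of Theorem \ref{t:stable}}

The increments $\psi(k+1)-\psi(k)$ lie in $[0,\bar\alpha]$, except at $k=r-1$, where the increment is $\aone r-\atwo(r-1)$. For $r\ge2$, Stirling's bound gives $\sup_x\Pp(\Pi(x)=r-1)\le(2\pi(r-1))^{-1/2}$. Summing over the Poisson points in $(\lambda,\lambda']$, we obtain
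\[
\E|\psi(\Pi(\lambda'))-\psi(\Pi(\lambda))|\le\int_\lambda^{\lambda'}\E|\psi(\Pi(x)+1)-\psi(\Pi(x))|\,dx\le(\rho_*-\xi-\beta)(\lambda'-\lambda).
\]
For $r=1$ the same bound is immediate. So, for two copies driven by the same Poisson processes,
\[
\sup_i\E|y_{it}-y_{it}'|=\sup_i\E|\lambda_{it}-\lambda_{it}'|
\]
contracts by the factor $\rho_*$ at each step.

Let $y^{(j)}_{it}$ be the count obtained by starting from zero at time $t-j$. These counts and their intensities converge in $L^1$ as $j\to\infty$, to a stationary solution. Any solution can be coupled so that $\E|y_{it}-y_{it}^{(j)}|\le\omega\eps^{-1}\rho_*^j$, which gives uniqueness. The variable $y^{(j)}_{it}$ uses only Poisson processes within distance $j$ of $(i,t)$. For $j=\lfloor(k-1)/2\rfloor$, the approximations on two sets at distance at least $k$ are therefore independent. The covariance bound follows. \qed

\subsection{Proof of Theorem \ref{t:criterion}}

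\emph{Part (a).} All limits are as $d\to\infty$, uniformly over networks, solutions, nodes and times. Call $b\ge0$ an \emph{upper level} if $\Pp(h_{it}>b)\to0$, and a \emph{lower level} if $\Pp(h_{it}<b)\to0$. Zero is a lower level.

For $k\ge1$ the entries of $W^k$ are at most $1/d$, so
\[
\E|(W^k(Y_t-\Lambda_t))_i|\le\nu:=(\omega/(\eps d))^{1/2}.
\]
Let $a=\sup_{k\ge1,i,t}\E((W^k\Lambda_t)_i-\omega/\eps)_+$, which is finite. Applying $W^k$ to \eqref{model} gives $a\le\rho a+\nu$. Hence $a\to0$, and every $b>\omega+\xi\omega/\eps$ is an upper level.

Let $b$ be an upper level, and fix $K,\delta>0$. Choose $L$ so that an isolated node with input $b$, started from $K$, has mean at most $m(b)+\delta$ after $L$ steps. Let $\tilde y_j$ be the count at time $t$ of such a node, started at time $t-L$ and driven by the Poisson processes of node $j$. The $\tilde y_j$ are i.i.d., so $\Var(\sum_jw_{ij}\tilde y_j)=O(1/d)$.

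By monotonicity, $y_{jt}\le\tilde y_j$ unless $\lambda_{j,t-L}>K$ or one of the last $L$ inputs of $j$ exceeds $b$. The Cauchy--Schwarz inequality gives $\limsup\E(y_{jt}-\tilde y_j)_+\le CK^{-1/2}$, where $C$ depends only on $\omega$ and $\eps$. Therefore
\[
\limsup\Pp\big((WY_t)_i>m(b)+3\delta\big)\le CK^{-1/2}/\delta .
\]
Letting $K\to\infty$ shows that every number above $\omega+\xi m(b)$ is an upper level. In the same way, comparison with isolated nodes started from zero shows that if $b$ is a lower level, so is every nonnegative number below $\omega+\xi m(b)$.

Let $b^+$ be the infimum of the upper levels and $b^-$ the supremum of the lower levels. By continuity of $m$, we get $G(b^+)\le\omega\le G(b^-)$. Since $G<\omega$ below $h^*$ and $G>\omega$ above it, $b^+\le h^*\le b^-$. Thus $h_{it}\to h^*=\omega+\xi m(h^*)$ in probability, which is (a).

\emph{Part (b).} We prove the statement with $4\gamma$ in place of $\gamma$. We may take $\gamma$ so small that
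\begin{equation}\label{margins}
\omega+\xi(m(h_1)+5\gamma)\le h_1,\qquad \omega+\xi(m(h_2)-5\gamma)\ge h_2 .
\end{equation}
Call an event at time $t$ \emph{likely} if it fails with probability at most $Ce^{-cN}$, uniformly in $t$ and in the expander. Fix a constant initial state and apply Lemma \ref{l:mom}(b) with $n=N/2$. For every $\delta>0$ there is then $K$ such that
\[
\av{(Y_t-K)_+}+\av{(\Lambda_t-K)_+}\le\delta
\]
is likely. By \eqref{expander}, $\av{|WY_t-\bar y_t|}\le\delta$ is also likely when $\sigma$ is small enough.

Start from $\Lambda_0\equiv0$. Choose $K_1$, then $K_2$, so that
\[
\av{(Y_t-K_1)_+}\le\gamma\qquad\text{and}\qquad\mu\{\lambda_{it}>K_2\}\le\gamma/(2K_1)
\]
are likely. Choose $L$ so that an isolated node with input $h_1$, started from $K_2$, has mean at most $m(h_1)+\gamma$ after $L$ steps. Then choose $\sigma$ so that
\begin{equation}\label{flat}
\av{|WY_t-\bar y_t|}\le\gamma^2/(2LK_1)
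\end{equation}
is likely.

Let $\tilde y_{it}$ be the count of an isolated node with input $h_1$, driven by the Poisson processes of node $i$. Start it from $K_2$ at time $t-L$ if $t\ge L$, and from zero at time $0$ otherwise. These counts are i.i.d.\ over $i$, with mean at most $m(h_1)+\gamma$. By Hoeffding's inequality, $\av{\tilde Y_t\wedge K_1}\le m(h_1)+2\gamma$ is likely.

Suppose that all these events hold up to time $T$, and that $\bar y_k\le m(h_1)+4\gamma$ for $0\le k<t$. By \eqref{margins} and \eqref{flat}, the nodes whose input exceeded $h_1$ in the last $L$ steps have mass at most $\gamma/(2K_1)$. Hence $y_{it}\le\tilde y_{it}$ outside a set of mass $\gamma/K_1$, and
\[
\bar y_t\le\av{(Y_t-K_1)_+}+\gamma+\av{\tilde Y_t\wedge K_1}\le m(h_1)+4\gamma .
\]
Induction and a union bound prove the first estimate.

For the second estimate, use isolated nodes with input $h_2$. Choose $K_1$ with $\E_{h_2}(y_t\wedge K_1)\ge m(h_2)-\gamma$. Choose $L$ so that this truncated mean is at least $m(h_2)-2\gamma$ after $L$ steps from zero. Choose $\ell$ with $K_1\Pp_{h_2}(\lambda_t>\ell)\le\gamma$. By comparison with a stationary node, a node started from $\ell$ has truncated mean at least $m(h_2)-2\gamma$ at all times.

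Now start $\tilde y_{it}$ from zero at time $t-L$ if $t\ge L$, and from $\ell$ at time $0$ otherwise. Then $\av{\tilde Y_t\wedge K_1}\ge m(h_2)-3\gamma$ is likely. Decrease $\sigma$ so that \eqref{flat} is likely for the network started from $\ell$, with the new $K_1$ and $L$. The same induction gives $y_{it}\ge\tilde y_{it}$ outside a set of mass $\gamma/(2K_1)$, and hence $\bar y_t\ge m(h_2)-4\gamma$.

Lemma \ref{l:tree} with $q=1$ gives the solutions on the tree. \qed

\subsection{Proof of Theorem \ref{t:scale}}

Since $G>0$ on $(0,\infty)$, it suffices to find $0<h_1<h_2$ with
\begin{equation}\label{goal}
\xi\,(m(h_2)-m(h_1))>h_2-h_1 .
\end{equation}
Put $p(h)=\Pp_h(y_t\ge r)$. We have $(1-\atwo-\beta)m(h)=h+\Delta\E_h[y_t1_{\{y_t\ge r\}}]$. Under the monotone coupling this gives
\begin{equation}\label{gain}
m(h_2)-m(h_1)\ge h_2-h_1+\Delta r\,(p(h_2)-p(h_1)).
\end{equation}
For part (a) we show that $p$ rises over a window of width $O(\sqrt r)$. The argument does not need to know where the window lies or how slowly the node mixes there.

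\begin{claim}\label{c:cheeger}
Let $Z$ be Poisson with mean $0<\lambda\le R$, where $R\ge1$. Let $g$ be nondecreasing with values in $[0,1]$, and put $\nabla g(k)=g(k+1)-g(k)$. Then
\[
\Var g(Z)\le7\sqrt R\;\E\nabla g(Z).
\]
\end{claim}

\begin{proof}
By Chebyshev's inequality, at most $5\sqrt R$ integers carry probability at least $3/4$. So a mode $k_*$ has probability at least $1/(7\sqrt R)$. The ratio $\Pp(Z=k)/\Pp(Z\ge k)$ increases with $k$, and $\Pp(Z=k)/\Pp(Z\le k)$ decreases. Comparing with $k_*$ gives
\[
\Pp(Z\le k)\,\Pp(Z>k)\le7\sqrt R\,\Pp(Z=k).
\]
For an independent copy $Z'$,
\[
\Var g(Z)\le\tfrac12\E|g(Z)-g(Z')|=\sum_k\nabla g(k)\,\Pp(Z\le k)\,\Pp(Z>k),
\]
and the claim follows.
\end{proof}

\begin{claim}\label{c:window}
There are $0<h_1<h_2$ with $h_2-h_1\le217\eps^{-3/2}\sqrt r$ and $p(h_2)-p(h_1)\ge1/4$.
\end{claim}

\begin{proof}
Let $0<h\le6r$, and put $L=\lceil8e^{48r/\eps^2}\rceil$ and $R=60r/\eps^3$. Start an isolated node from $\lambda_0=0$ and let $p_t(h)=\Pp(y_t\ge r)$. This is nondecreasing in $t$ and $h$, and is at most $p(h)$.

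Couple the node with a stationary one. Then $\E D_t\le6r/\eps$, so \eqref{last} with $K=48r/\eps$ and Markov's inequality give
\begin{equation}\label{mix}
p(h)-p_L(h)\le\frac1L\sum_{t=1}^L\Pp(y_t\ne y_t')\le\frac18+\frac18 .
\end{equation}
Lemma \ref{l:mom}(b), with $n=1$ and $K=6r/\eps^2$, gives $\Pp(\lambda_t>R)\le e^{-53r/\eps^2}\le1/(16L)$.

Write $\Pp(y_L\ge r\mid y_1,\dots,y_t)=g_t(y_t)$. The function $g_t$ is determined by $y_1,\dots,y_{t-1}$, and it is nondecreasing by monotonicity. These conditional probabilities form a martingale. By orthogonality of its increments and Claim \ref{c:cheeger},
\begin{equation}\label{vardec}
p_L(1-p_L)=\sum_{t=1}^L\E\Var\big(g_t(y_t)\mid y_1,\dots,y_{t-1}\big)\le7\sqrt R\sum_{t=1}^L\E\nabla g_t(y_t)+\frac1{16}.
\end{equation}

For a fixed path of counts, $\lambda_t$ is affine in $h$ with slope $c_t=1+\beta+\dots+\beta^{t-1}\in[1,1/\eps]$. The score of the path is $\sum_tc_t(y_t/\lambda_t-1)$, whose $L^1$ norm is at most $2L/\eps$. By Fubini's theorem $p_L$ is Lipschitz, and almost everywhere
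\[
p_L'(h)=\sum_{t=1}^Lc_t\,\E\big[g_t(y_t)(y_t/\lambda_t-1)\big]=\sum_{t=1}^Lc_t\,\E\nabla g_t(y_t).
\]
The last step is the Poisson identity $\E[Zg(Z)]=\lambda\E g(Z+1)$. With \eqref{vardec}, we obtain $p_L'\ge1/(56\sqrt R)$ almost everywhere on the set where $1/4\le p_L\le3/4$.

Now $p_L(0+)=0$, and $p_L(6r)\ge\Pp(\Pi(6r)\ge r)>3/4$ by Chebyshev's inequality. Choose $h_1,h_2$ with $p_L(h_1)=1/4$ and $p_L(h_2)=3/4$. Then $h_2-h_1\le28\sqrt R\le217\eps^{-3/2}\sqrt r$. By \eqref{mix}, $p(h_1)\le1/2$, while $p(h_2)\ge3/4$.
\end{proof}

\emph{Part (a).} By \eqref{gain} and Claim \ref{c:window}, $m(h_2)-m(h_1)\ge\Delta r/4$. Since $\xi\Delta r/4\ge225\eps^{-3/2}\sqrt r$, inequality \eqref{goal} holds.

\emph{Part (b).} The expectation in \eqref{Gformula} does not depend on $\xi$. It is positive at $h=1$ when $r\ge2$. It tends to zero as $h\to\infty$, because $\lambda_t\ge h$. Take $h_1=1$ and $h_2$ large, and let $1-\rho\to0$.

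\emph{Part (c).} Let $\Phi$ be the standard normal distribution function, and fix $c<c'<c''<(2\pi)^{-1/2}$. Choose $a>0$ small and then $\kappa>0$ small, so that
\[
\Phi(a)-\Phi(2\kappa)>c''a,\qquad(1-c'\kappa)(1+c''\kappa)>1,\qquad c'\kappa\le1/2 .
\]
Take $\atwo=\beta=0$, $\aone=\kappa/\sqrt r$, $\xi=1-c'\kappa$, $h_1=r$ and $h_2=r+a\sqrt r$, and let $r\to\infty$. Then $1-\rho\le\xi$, and eventually $\rho+c\Delta\sqrt r<1$.

With input $h_2$ we have $\lambda_t\ge h_2$, so $\liminf p(h_2)\ge\Phi(a)$. With input $h_1$ we have $\lambda_t\ge r$ and $\E\lambda_t\le r/(1-\Delta)$, so $y_t/r\to1$ in probability. Therefore $\lambda_t\le r+2\kappa\sqrt r$ with probability tending to one, and $\limsup p(h_1)\le\Phi(2\kappa)$. For large $r$, \eqref{gain} gives $m(h_2)-m(h_1)\ge(1+c''\kappa)(h_2-h_1)$, and \eqref{goal} follows. \qed

\subsection{Proof of Theorem \ref{t:season}}

In this proof, $C$ denotes constants that depend only on $\eps$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $q\to\infty$, uniformly over the parameters allowed by Assumption \ref{ass}. We take $q$ large in terms of $\eps$. We then take $\sigma$ small and $\kappa=|\Delta|\sqrt r$ large in terms of $\eps$ and $q$. Put
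\[
D=|\Delta|,\qquad J=Dr,\qquad s=\atwo+\beta,\qquad B=2/\eps,\qquad\theta=\eps^{4q},
\]
and assume $\sigma\le\theta$. Then $\rho=s+\xi\in[\eps,1-\eps]$, $s/\rho\le1-\eps$ and $q\sqrt\theta=o(\rho^q)$. Define
\[
X_t=\frac{\Lambda_t-r}{J},\qquad e_t=\frac{Y_t-\Lambda_t}{J},\qquad u=\frac{\omega-(1-\rho)r}{J},\qquad f_{it}=1_{\{X_{it}+e_{it}\ge0\}} .
\]
We say that node $i$ \emph{fires} when $f_{it}=1$, that is, when $y_{it}\ge r$. The model becomes
\begin{equation}\label{scaled}
X_{t+1}=u+(s-Df_t)X_t+\xi WX_t-f_t+(\atwo-Df_t)e_t+\xi We_t .
\end{equation}

We first construct a periodic orbit of the noiseless synchronized system. Let
\[
A_q=\big(1-\rho^q-D(1-\rho)\rho^{q-1}\big)^{-1},\qquad x_*=(2-\rho)A_q\rho^{q-1},\qquad u_*=(1-\rho)x_*,
\]
so that $1\le A_q=1+O(\rho^q)$. Put $x_k=x_*-A_q\rho^{k-1}$ for $1\le k\le q$, and extend this periodically. Direct calculation gives
\begin{equation}\label{orbit}
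\begin{aligned}
x_{k+1}&=u_*+\rho x_k, & x_k&\le-\eps^2\rho^{k-1}\qquad(1\le k<q),\\
x_1&=u_*+(\rho-D)x_q-1,\qquad & x_q&\ge\eps^2\rho^{q-1}.
\end{aligned}
\end{equation}
Also $|x_k|\le2$ and $x_1=-1+O(\rho^q)$.

Our interval of intercepts is $|u-u_*|<\theta$, which has length $2\theta J$. On it, $\eps^q/2\le u\le C\rho^q$ and $\eps r\le\omega\le2r$. We take $\ell=r+Jx_1$. This is positive, since it equals $(1-\rho)r+Ju_*+(\rho-D)(r+Jx_q)$.

Let $U_t=\av{(|X_t|-B)_+}$. Since $2+\rho B\le B$, equation \eqref{scaled} gives
\begin{equation}\label{excess}
U_{t+1}\le\rho U_t+\av{|e_t|}.
\end{equation}
Call time $t$ \emph{quiet} if $\av{|e_t|}\le\theta$. Quiet times preserve the inequality $U_t\le\theta/\eps$.

\begin{claim}\label{c:quiet}
There is $c_1=c_1(\eps)>0$ such that, on the event $U_t\le\theta/\eps$,
\[
\Pp(t\text{ is not quiet}\mid\cH_{t-1})\le\exp(-c_1\theta^2\kappa^2N).
\]
\end{claim}

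\begin{proof}
On this event, $\av{\Lambda_t}\le(B+2)r$. A Poisson variable $Z$ of mean $\lambda$ satisfies $\E e^{a|Z-\lambda|}\le2e^{a^2\lambda}$ for $0\le a\le1$. By Jensen's inequality for the powers $N\mu_i/2\le1$, the probability is at most
\[
\exp\big\{\tfrac N2\big(\log2+a^2(B+2)r-a\theta J\big)\big\}.
\]
Take $a=\theta J/(2(B+2)r)$ and use $J^2/r=\kappa^2$. For large $\kappa$ the claim holds with $c_1=1/(16(B+2))$.
\end{proof}

The next claim is deterministic. Individual deviations from the orbit decay like $s^k$, while the distance of the orbit from the threshold decays only like $\rho^k$. This gap resynchronizes the nodes in every cycle.

\begin{claim}\label{c:cycle}
There is $\delta=\delta(\eps)>0$ with the following property. Let $\mathcal B$ be the set of states with $U\le\theta/\eps$ and $\av{|X-x_1|}\le\delta$. If $\Lambda_1\in\mathcal B$ and the times $1,\dots,q$ are quiet, then $\Lambda_{q+1}\in\mathcal B$ and
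\begin{equation}\label{track}
|\bar y_k-r-Jx_k|\le J|x_k|/2\qquad(1\le k\le q).
\end{equation}
\end{claim}

\begin{proof}
By \eqref{excess}, $U_k\le\theta/\eps$ for $k\le q+1$. By \eqref{expander} and \eqref{scaled},
\begin{equation}\label{mf}
X_{k+1}=u_*+sX_k+\xi\av{X_k}-f_k(1+DX_k)+v_k,\qquad\av{|v_k|}\le C\theta .
\end{equation}
Call node $i$ \emph{regular} if $|e_{ik}|+|v_{ik}|\le\sqrt\theta$ and $|X_{ik}|\le B+1$ for all $k\le q$. By Markov's inequality the other nodes have mass at most $Cq\sqrt\theta$. Because of the bound on $U_k$, they contribute $o(\rho^q)$ to $\av{1+|X_k|}$ for each $k\le q+1$. When a regular node fires, $0\le1+DX_{ik}\le B+2$.

Put $z_k=X_k-x_k$ and $c_0=\eps^2/4$. For $k<q$, \eqref{orbit} and \eqref{mf} give
\begin{equation}\label{zrec}
z_{k+1}=sz_k+\xi\av{z_k}-f_k(1+DX_k)+v_k .
\end{equation}
We show by induction that
\begin{equation}\label{induct}
|\av{z_k}|\le c_0\rho^{k-1}\qquad(1\le k\le q).
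\end{equation}
This holds for $k=1$ if $\delta\le c_0$. Suppose it holds up to some $k<q$. Note that
\[
\xi\sum_{l=1}^{j-1}s^{j-1-l}\rho^{l-1}=\rho^{j-1}-s^{j-1}.
\]
So, for a regular node and $j\le k$,
\[
z_{ij}\le s^{j-1}|z_{i1}|+c_0\rho^{j-1}+\sqrt\theta/\eps .
\]
Since $x_j\le-4c_0\rho^{j-1}$, the node can fire at time $j$ only if
\[
|z_{i1}|\ge2c_0(1-\eps)^{1-j}.
\]
As $|z_{i1}|\le B+3$, this forces $j<k_0$ for some $k_0=k_0(\eps)$. Moreover, the regular nodes that fire at time $j$ have mass at most $\delta/(2c_0)$. Averaging \eqref{zrec} and iterating, we get
\[
|\av{z_{k+1}}|\le\delta\rho^k+C\delta\sum_{j\le k,\ j<k_0}\rho^{k-j}+o(\rho^q)\le(C\delta+o(1))\rho^k .
\]
The constant does not depend on $\delta$. Fixing $\delta$ with $C\delta\le c_0/2$ completes the induction. Now \eqref{track} follows from \eqref{orbit}, \eqref{induct} and $\av{|e_k|}\le\theta$.

No regular node fires at the times $k_0,\dots,q-1$. Hence, for such a node,
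\[
|z_{iq}|\le(B+3)s^{q-k_0}+c_0\rho^{q-1}+\sqrt\theta/\eps=(c_0+o(1))\rho^{q-1}.
\]
Since $x_q\ge4c_0\rho^{q-1}$, every regular node fires at time $q$. For these nodes,
\[
X_{i,q+1}-x_1=(s-D)z_{iq}+\xi\av{z_q}+v_{iq}=O(\rho^q).
\]
Thus $\av{|X_{q+1}-x_1|}=O(\rho^q)\le\delta$.
\end{proof}

\emph{Parts (a) and (b).} The state $\Lambda_1\equiv\ell$ belongs to $\mathcal B$. By Claim \ref{c:quiet}, the first $T+q$ times are all quiet with probability at least $1-(T+q)\exp(-c_1\theta^2\kappa^2N)$. Then \eqref{track} holds for all $t\le T$, and (a) follows because $x_1\le-1/2$. Lemma \ref{l:tree}, applied to the intervals in \eqref{track}, gives (b).

\emph{Part (c).} Suppose that the stationary solution has
\begin{equation}\label{contra}
\E|\bar y_t-\E\bar y_t|\le\tau J .
\end{equation}
We derive a contradiction when $\nu=\tau+\sigma+1/\kappa$ is small enough in terms of $\eps$ and $q$. We first show that most nodes must then sit very close to the threshold. From such a state, entering $\mathcal B$ is far more likely than later leaving the cycle.

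\begin{claim}\label{c:async}
Under \eqref{contra}, the stationary state lies with probability at least $1/2$ in the set $\mathcal A$ defined by
\[
\min_i\lambda_i\ge\omega,\qquad U\le\theta/\eps,\qquad\av{|X|}+\mu\{X_i<-3\theta^2\}\le Cq^2\rho^q .
\]
\end{claim}

\begin{proof}
Let $\E_\mu$ and $\Pp_\mu$ refer to the stationary process at a node drawn independently from $\mu$. Since $\E\lambda_{it}\le2r/\eps$, we have $\E_\mu|e_t|\le C/\kappa$. By \eqref{excess}, $\E U_t\le C/\kappa$. Put
\[
g_t=f_tY_t/r=f_t\big(1+D(X_t+e_t)\big)\ge f_t,\qquad\phi=\E_\mu g_t,\qquad\bar x=\E_\mu X_t .
\]
By \eqref{scaled}, \eqref{expander} and \eqref{contra},
\[
X_{t+1}=u+\xi\bar x+sX_t-g_t+\tilde v_t,\qquad\E_\mu\tilde v_t=0,\qquad\E_\mu|\tilde v_t|\le C\nu .
\]
Taking means gives $(1-\rho)\bar x=u-\phi$. Iterating the recursion gives
\begin{equation}\label{rep}
X_t=a-\sum_{k\ge1}s^{k-1}g_{t-k}+R_t,\qquad a=\frac u{1-\rho}-\frac{\xi\phi}{(1-\rho)(1-s)},
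\end{equation}
with $\E_\mu|R_t|\le C\nu$.

If $a<-\theta^2$, a node can fire only when $R_{it}+e_{it}>\theta^2$. In that case
\[
\phi\le(1+B)\Pp_\mu(f_t=1)+\E U_t+\E_\mu|e_t|\le C\nu/\theta^2 .
\]
For small $\nu$ this gives $a\ge u-C\phi>0$, which is impossible. Hence $a\ge-\theta^2$. The formula for $a$ now gives $\phi\le C\rho^q$ and $|a|\le C\rho^q$, and so $\E_\mu|X_t|\le C\rho^q$.

Split the sum in \eqref{rep} at $k=q^2$. Since $\Pp_\mu(f_t=1)\le\phi$ and $s^{q^2}\le\theta^2$,
\[
\Pp_\mu(X_t<-3\theta^2)\le q^2\phi+\frac{s^{q^2}\phi/\eps+C\nu}{\theta^2}\le Cq^2\rho^q .
\]
Markov's inequality completes the proof.
\end{proof}

\begin{claim}\label{c:enter}
From any state in $\mathcal A$, the next state lies in $\mathcal B$ with probability at least $\frac14\exp(-32\theta^4\kappa^2N/\eps)$.
\end{claim}

\begin{proof}
Let $P$ be the conditional law of $Y_t$. Let $Q$ be the law of independent Poisson counts with means $\lambda_{it}+4\theta^2J$. The relative entropy of $Q$ with respect to $P$ satisfies
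\[
\mathrm{KL}(Q\|P)\le\sum_i\frac{(4\theta^2J)^2}{\lambda_{it}}\le\frac{16\theta^4\kappa^2N}{\eps}.
\]
Under $Q$, the mean of $\av{|e_t-4\theta^2|}$ is at most $C/\kappa$. So the event $F=\{\av{|e_t-4\theta^2|}\le\theta^3\}$ has $Q(F)\ge1/2$. The standard inequality $Q(F)\log(1/P(F))\le\mathrm{KL}(Q\|P)+\log2$ gives the stated lower bound for $P(F)$.

On $F$, time $t$ is quiet and $\mu\{e_{it}<3\theta^2\}\le\theta$. Therefore all nodes fire, apart from a set of mass $Cq^2\rho^q$. By \eqref{scaled}, $\av{|X_{t+1}+1|}\le Cq^2\rho^q=o(1)$. As $x_1=-1+o(1)$ and $U_{t+1}\le\theta/\eps$, the next state is in $\mathcal B$.
\end{proof}

Let $\mathcal O$ be the set of states that can be reached from $\mathcal B$ by finitely many quiet steps, including none. It is a countable union of compact sets, and all its states have $U\le\theta/\eps$. By stationarity, the probability of entering $\mathcal O$ in a given step equals the probability of leaving it. Claims \ref{c:quiet} and \ref{c:enter} thus give
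\[
\Pp(\Lambda_0\in\mathcal A\setminus\mathcal O)\le4\exp\big\{-(c_1\theta^2-32\theta^4/\eps)\kappa^2N\big\}\le\frac14 ,
\]
since $32\theta^2/\eps\le c_1/2$ for large $q$, and $\kappa$ is large. By Claim \ref{c:async}, $\Pp(\Lambda_0\in\mathcal O)\ge1/4$.

Given $\Lambda_0\in\mathcal O$, the times $0,\dots,2q-1$ are all quiet with probability at least $1/2$. By Claim \ref{c:cycle} they then contain a complete cycle, during which $\bar y_t$ varies by at least $J/4$. With \eqref{contra} and Markov's inequality,
\[
\frac18\le\Pp\Big(\max_{0\le t<2q}|\bar y_t-\E\bar y_t|\ge J/8\Big)\le16q\tau .
\]
This is false for small $\tau$. Hence \eqref{contra} fails for some $\tau=\tau(\eps,q)>0$, which proves (c). \qed

\end{document}
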